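\documentclass[final]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathcal R}
\newcommand\N{\mathcal N}
\newcommand\CC{\mathbb C}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{A direct estimate for perturbed rank-deficient linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\footnotesize {\bf Abstract.}
We give a short proof of the bound of Sifuentes, Gimbutas and Greengard on
$\|(A+PQ^*)^{-1}\|$, where $A$ has a $k$-dimensional nullspace and $P$ and $Q$
have $k$ columns. The proof chains three scalar inequalities and applies
Cauchy--Schwarz. It uses no matrix factorization and no formula for the inverse.
The same inequalities give the best possible constant, and they remain valid for
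tall matrices and for integral operators of the second kind.}

\section{Introduction}

A consistent linear system whose matrix $A\in\CC^{n\times n}$ has rank $n-k$ can
be solved by replacing $A$ with $A+PQ^*$, for generic $P,Q\in\CC^{n\times k}$.
The same device produces null vectors and enforces $k$ side conditions. In each
case one is left with a system
\begin{equation}\label{system}
 (A+PQ^*)x=b,
\end{equation}
and one needs to know how large $x$ can be in comparison with $b$. The main
theorem of Sifuentes, Gimbutas and Greengard \cite[Theorem 3]{SGG} answers this
question with an explicit constant. Here we prove that theorem, with the same
constant, by a simpler argument.

\begin{definition}
The symbols $\R(A)$ and $\N(A)$ stand for the range and the nullspace of $A$, and
$\sigma_1\ge\dots\ge\sigma_n$ for its singular values. Vectors carry the
Euclidean norm and matrices the spectral norm.
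\end{definition}

The earlier estimates that we know of start from the singular value decomposition
(SVD) of $A$. In \cite{SGG}, the perturbed matrix is written in singular vector
coordinates, its $2\times2$ block inverse is exhibited, and the norms of the four
blocks are combined. Shah and Silwal \cite[proof of Theorem 3.1]{SS} reach a
slightly weaker bound through a Schur complement. Pan and his collaborators, who
studied random additive preprocessing earlier \cite{PQ,PQZ}, combine the SVD with
a block triangular factorization. Explicit inverses are also given in
\cite{Riedel,EN}. \"Oinert \cite{Oinert} constructs one without the SVD, over an
arbitrary ring, but does not consider norms.

Two ingredients of our proof are borrowed. Controlling $Q^*x$ by projecting onto
$\N(A^*)$ is the idea behind the residual estimate \cite[Theorem 2]{SGG},
although it is not used there to bound the inverse. Estimating the components of
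a solution one after another is the classical pattern of Brezzi's theory of saddle
point problems \cite{Brezzi}; see \cite{KSZ} for sharp constants in that setting.

The plan is easiest to see when $k=1$. Let $(A+pq^*)x=b$, let $w$ span $\N(A^*)$,
and treat the number $t=q^*x$ as an additional unknown.
\begin{enumerate}
\item Multiplying by $w^*$ removes $A$ and leaves $(w^*p)\,t=w^*b$. This controls $t$.
\item The equation $Ax=b-tp$ then controls the part of $x$ orthogonal to $\N(A)$.
\item The equation $q^*x=t$ then controls the part of $x$ in $\N(A)$.
\end{enumerate}
Solving these equations exactly would lead back to the known inverse. Each step,
however, needs only the {\em sizes} of the quantities that precede it. If we take
norms first, all that remains is scalar arithmetic, and it is the same for every $k$.

\section{Mathematical preliminaries and the main estimate}\label{sec:main}

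Throughout, $A\in\CC^{n\times n}$ has a nullspace of dimension $k$, with
$1\le k<n$, and $\sigma:=\sigma_{n-k}>0$. We use the orthogonal decompositions
\[
 \CC^n=\R(A)\oplus\N(A^*)=\R(A^*)\oplus\N(A),
\]
and mark orthogonal projections onto these four subspaces by the subscripts $R$,
$N^*$, $R^*$ and $N$, respectively. Thus $P,Q\in\CC^{n\times k}$ split as
$P=P_R+P_{N^*}$ and $Q=Q_{R^*}+Q_N$. Following \cite{SGG}, put
\begin{equation}\label{params}
 \rho=\|P_R\|,\qquad \eta=\sigma_{\min}(P_{N^*}),\qquad
 \xi=\|Q_{R^*}\|,\qquad \nu=\sigma_{\min}(Q_N).
\end{equation}
We assume $\eta,\nu>0$. This is implicit in \cite{SGG}, where both appear in
denominators, and it is necessary for invertibility (Remark \ref{rem:random}). Then
\begin{equation}\label{lower}
 \|P_{N^*}t\|\ge\eta\|t\|,\qquad
 \|Ax_{R^*}\|\ge\sigma\|x_{R^*}\|,\qquad
 \|Q_N^*x_N\|\ge\nu\|x_N\|
\end{equation}
for all $t\in\CC^k$ and $x\in\CC^n$. The first two inequalities are the
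variational definitions of $\eta$ and $\sigma$. The third holds because
$Q_N:\CC^k\to\N(A)$ acts between spaces of equal dimension, and so has the same
smallest singular value as its adjoint.

The next three theorems are numbered as in the arXiv version of \cite{SGG}. We
begin with the residual estimate, in a slightly stronger form. The main theorem
does not depend on it.

\begin{theorem}\label{thm:residual}
If $\|(A+PQ^*)y-Ax\|\le\delta$, then
\[
 \|A(x-y)\|\le\delta\sqrt{1+(\rho/\eta)^2}\le\delta\,(1+\|P\|/\eta).
\]
\end{theorem}

\begin{proof}
With $t=Q^*y$, the residual is $r=A(y-x)+Pt$. Its components are
$r_{N^*}=P_{N^*}t$ and $r_R=A(y-x)+P_Rt$, so
$\|A(y-x)\|\le\|r_R\|+(\rho/\eta)\|r_{N^*}\|$. Now use Cauchy--Schwarz and
$\rho\le\|P\|$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm:main}
The matrix $A+PQ^*$ is invertible, and
\begin{equation}\label{main}
 \|(A+PQ^*)^{-1}\|\le\gamma:=\frac1{\sigma}
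 \sqrt{1+\left(\frac\rho\eta\right)^2+\left(\frac\xi\nu\right)^2
 +\left(\frac{\sigma+\rho\xi}{\eta\nu}\right)^2}\,.
\end{equation}
\end{theorem}

\begin{proof}
For any $x\in\CC^n$, put $t=Q^*x$ and $b=(A+PQ^*)x=Ax+Pt$. In orthogonal
components,
\[
 b_{N^*}=P_{N^*}t,\qquad
 b_R=Ax_{R^*}+P_Rt,\qquad
 t=Q_N^*x_N+Q_{R^*}^*x_{R^*}.
\]
By (\ref{lower}) and the triangle inequality,
\begin{equation}\label{three}
 \eta\|t\|\le\|b_{N^*}\|,\qquad
 \sigma\|x_{R^*}\|\le\|b_R\|+\rho\|t\|,\qquad
 \nu\|x_N\|\le\|t\|+\xi\|x_{R^*}\|.
\end{equation}
Substituting from left to right gives
\begin{equation}\label{two}
 \sigma\|x_{R^*}\|\le\|b_R\|+\frac\rho\eta\,\|b_{N^*}\|,\qquad
 \sigma\|x_N\|\le\frac\xi\nu\,\|b_R\|+\frac{\sigma+\rho\xi}{\eta\nu}\,\|b_{N^*}\|.
\end{equation}
Apply Cauchy--Schwarz to each right-hand side, square, and add. The result is
$\|x\|\le\gamma\|b\|$. Hence the square matrix $A+PQ^*$ is injective, therefore
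invertible, and (\ref{main}) holds.
\end{proof}

Multiplying (\ref{main}) by $\|A+PQ^*\|\le\sigma_1+\|P\|\,\|Q\|$ proves the
condition number estimate.

\begin{theorem}\label{thm:cond}
With $\gamma$ as in (\ref{main}),
$\kappa(A+PQ^*)\le(\sigma_1+\|P\|\,\|Q\|)\,\gamma$.
\end{theorem}

\begin{remark}\label{rem:random}
Let the columns of $V$ and $W$ be orthonormal bases of $\N(A^*)$ and $\N(A)$, so
that $\eta=\sigma_{\min}(V^*P)$ and $\nu=\sigma_{\min}(W^*Q)$. If $\nu=0$, then
$Q^*Wc=0$ for some $c\ne0$, and $Wc$ is a null vector of $A+PQ^*$. If $\eta=0$,
the same reasoning applies to the adjoint. Thus $A+PQ^*$ is singular exactly when
$\det(V^*P)\det(W^*Q)=0$. This polynomial in the entries of $P$ and $Q$ equals $1$
at $(V,W)$, so its zero set has measure zero. If $(P,Q)$ is drawn from a
distribution with a density, the theorems above therefore apply almost surely.
\end{remark}

\section{Computing the best constant}

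Nothing more is needed for the results of \cite{SGG}. The proof also shows,
however, where their constant comes from and how far it can be lowered. Collect
the coefficients of (\ref{two}) in the matrix
\[
 G=\frac1\sigma
 \begin{pmatrix}1&\rho/\eta\\ \xi/\nu&(\sigma+\rho\xi)/(\eta\nu)\end{pmatrix},
 \qquad\text{for which}\qquad
 G^{-1}=\begin{pmatrix}\sigma&0\\0&0\end{pmatrix}
 +\begin{pmatrix}-\rho\\ \eta\end{pmatrix}\begin{pmatrix}-\xi&\nu\end{pmatrix}.
\]
Then $G^{-1}$ is itself of the form $A+PQ^*$, with $n=2$ and $k=1$. This smallest
instance of the problem is the worst one.

\begin{theorem}\label{thm:sharp}
We have $\|(A+PQ^*)^{-1}\|\le\|G\|$. For every $A$ as above, and for all
$\rho,\xi\ge0$ and $\eta,\nu>0$, equality holds for some $P$ and $Q$ satisfying
(\ref{params}).
\end{theorem}

\begin{proof}
By (\ref{two}), the nonnegative vector $(\|x_{R^*}\|,\|x_N\|)^T$ is entrywise at
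most $G\,(\|b_R\|,\|b_{N^*}\|)^T$. Taking lengths gives $\|x\|\le\|G\|\,\|b\|$.

For equality, choose unit vectors $v\in\R(A^*)$ and $u\in\R(A)$ with
$Av=\sigma u$. Let $V$ and $W$ be as in Remark \ref{rem:random}, let $e\in\CC^k$
be a unit vector, and set
\[
 P=\eta V-\rho\,ue^*,\qquad Q=\nu W-\xi\,ve^*.
\]
These matrices satisfy (\ref{params}), and for all $\alpha,\beta\in\CC$,
\[
 (A+PQ^*)(\alpha v+\beta We)=\sigma\alpha u+(\nu\beta-\xi\alpha)(\eta Ve-\rho u).
\]
So $A+PQ^*$ maps the plane with orthonormal basis $v,We$ onto the plane with
orthonormal basis $u,Ve$, and its matrix in these bases is $G^{-1}$. Therefore
$\|(A+PQ^*)^{-1}\|\ge\|G\|$.
\end{proof}

The constant $\gamma$ of \cite{SGG} is the Frobenius norm of $G$, so it exceeds
the best constant by a factor of at most $\sqrt2$. The bound
$1/(\eta\nu)+(1+\rho/\eta)(1+\xi/\nu)/\sigma$ of \cite{SS} is the sum of the
entries of $G$.

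\section{Further examples}

The estimate $\|x\|\le\|G\|\,\|(A+PQ^*)x\|$ used only the two orthogonal
decompositions and $\dim\N(A)=k$. It therefore holds, with the same proof, for any
nonzero bounded operator $A:H_1\to H_2$ between Hilbert spaces that has closed
range and a $k$-dimensional nullspace. Here $P:\CC^k\to H_2$ and $Q:\CC^k\to H_1$
satisfy $\eta,\nu>0$, and $\sigma$ is the infimum of $\|Az\|$ over unit vectors
$z\perp\N(A)$, which is positive because the range is closed.

For a tall matrix $A$, where there is no inverse to write down, this gives
$\sigma_{\min}(A+PQ^*)\ge1/\|G\|$. It also covers $A=I+K$ with $K$ compact, as in
the Neumann problem discussed in \cite[Section 6]{SGG}. In that case $A+PQ^*$ is
an injective compact perturbation of the identity. It is invertible by the
Fredholm alternative, and (\ref{main}) holds for the integral operator itself,
before any discretization.

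\section{Conclusions}

Once $Q^*x$ is treated as an unknown, the bound of \cite{SGG} for the system
(\ref{system}) reduces to the three inequalities (\ref{three}). The change to
singular vector coordinates, the block inversion formula and the estimate for the
norm of a block matrix are no longer needed, and no auxiliary result takes their
place.

\end{document}
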